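\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{coro}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\ord}{ord}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\title{Derivatives of variations of closed measures: finite smoothness and explicit criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the distributions that are derivatives of weakly differentiable families of closed (holonomic) measures. A criterion of R\'ios-Zertuche tests the distribution against the smooth Lagrangians minimized by the given measure. We show that this test is not sufficient, even at order one, and that no family of smooth test functions gives a characterization. A necessary and sufficient condition is obtained by testing against Lagrangians of class $C^k$ for some finite $k$.

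We then remove the minimization problem from the criterion in several situations. A linear constraint and a sign condition suffice for all distributions of order zero, for all distributions of order one when the measure lies on a graph, and for distributions of every order when it lies on a smooth graph. For a smooth curve this gives a formula of L\'evy--Khintchine type for all the derivatives.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Fix a smooth manifold $M$, and put $I=[0,1]$, $Z=M\times I$ and $P=TM\times I$. We write $z=(x,t)$ for points of $Z$, $(z,v)$ for points of $P$, and $\pi\colon P\to Z$ for the projection. A Lipschitz curve $\gamma\colon I\to M$ is recorded by the measure $\mu_\gamma$ that assigns to a Lagrangian its action,
\[
 \langle\mu_\gamma,\varphi\rangle=\int_0^1\varphi(\gamma(t),t,\gamma'(t))\,dt .
\]
Call a function $\phi$ on $Z$ a \emph{potential} if it vanishes for $t=0$ and $t=1$, and set $d\phi(z,v)=\phi_x(z)\cdot v+\phi_t(z)$. Let $\mathscr E'$ be the dual of $C^\infty(P)$. We say that $\eta\in\mathscr E'$ is \emph{closed} if $\langle\eta,d\phi\rangle=0$ for every smooth potential $\phi$. The compactly supported positive measures that are closed form a convex cone $\mathscr H$, which contains every $\mu_\gamma$. To do calculus of variations on $\mathscr H$, one needs to know in which directions its elements can move.

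\begin{defn}\label{def:variation}
A \emph{variation} of $\mu\in\mathscr H$ with \emph{derivative} $\eta\in\mathscr E'$ is a family $(\mu_s)_{s\geq0}$ in $\mathscr H$ with $\mu_0=\mu$ and
\begin{equation}\label{eq:derivative}
 \lim_{s\searrow0}\tfrac1s\langle\mu_s-\mu,\varphi\rangle=\langle\eta,\varphi\rangle
\end{equation}
for all $\varphi\in C^\infty(P)$. When there is one, $\mu$ \emph{can be deformed in the direction} $\eta$. A continuous Lagrangian $\varphi\colon P\to\R$ is \emph{$\mu$-minimizable} if $\int\varphi\,d\nu\geq0=\int\varphi\,d\mu$ for all $\nu\in\mathscr H$.
\end{defn}

The main theorem of R\'ios-Zertuche \cite[Theorems 2 and 9]{deformations} asserts that $\mu$ can be deformed in the direction $\eta$ exactly when $\eta$ is nonnegative on all \emph{smooth} $\mu$-minimizable Lagrangians. (These are described there through Lipschitz subsolutions of the Hamilton--Jacobi equation; see Remark \ref{rmk:definitions}.) This condition is necessary, but it is not sufficient.

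\begin{thm}\label{thm:counter}
Let $M=\R$. There are $\mu\in\mathscr H$ and a distribution $\eta$ of order one that vanishes on every smooth $\mu$-minimizable Lagrangian and is a limit in $\mathscr E'$ of derivatives of variations of $\mu$, but is not itself such a derivative.
\end{thm}

The proof is in Section \ref{sec:counter}. Since the set of derivatives is not closed, it cannot be described by inequalities $\langle\eta,\varphi\rangle\geq0$ with $\varphi$ in any family of smooth functions. The argument in \cite{deformations} treats a ball of the dual $C^m$ norm as an open subset of $\mathscr E'$, and in this way identifies the closure of the cone $\R_{\geq0}(\mathscr H-\mu)$ with its sequential closure. It is the sequential closure that consists of derivatives \cite[Theorem 1]{curves}. In Section \ref{sec:characterization} we characterize it for every closed measure. Throughout, $S$ denotes $\supp\mu$.

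\begin{thm}\label{thm:main}
A measure $\mu\in\mathscr H$ can be deformed in the direction $\eta\in\mathscr E'$ if and only if there is a finite $k\geq\max(2,\ord\eta)$ such that
\[
 \langle\eta,\varphi\rangle\geq0\quad\text{for every $\mu$-minimizable }\varphi\in C^k(P).
\]
In that case the variation can be chosen with supports in any given neighborhood of $S\cup\supp\eta$, and so that \eqref{eq:derivative} holds for all $\varphi\in C^{k+1}(P)$.
\end{thm}

The integer $k$ cannot be bounded in terms of $\mu$ and the order of $\eta$; see Remark \ref{rmk:counter}.

To apply either this criterion or the one in \cite{deformations}, one has to control all the Lagrangians minimized by $\mu$. Two kinds of them are evident: the functions $\pm d\phi$, and the nonnegative functions that vanish on $S$. Conditions involving only these were proposed for time-independent holonomic measures in \cite{structure}. Section \ref{sec:explicit} proves that they suffice in two broad situations.

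First, every $\eta\in\mathscr E'$ of order at most one can be written as
\begin{equation}\label{eq:orderone}
 \langle\eta,\varphi\rangle=\int\varphi\,d\sigma+\int X\varphi\,d\lambda,
\end{equation}
where $\sigma$ is a signed measure, $\lambda$ is a positive measure, both are finite and compactly supported, and $X$ is a $\lambda$-integrable vector field on $P$. Define the \emph{branching set}
\[
 B=\{(z,v)\in S:(z,v')\in S\text{ for some }v'\neq v\}.
\]

\begin{thm}\label{thm:first}
Let $\mu\in\mathscr H$, let $\eta$ be given by \eqref{eq:orderone}, and suppose that $\lambda|_B$ is absolutely continuous with respect to $\mu$. Then $\mu$ can be deformed in the direction $\eta$ if and only if $\eta$ is closed and its restriction to $P\setminus S$ is nonnegative.
\end{thm}

The hypothesis holds for every $\mu$ when $\eta$ has order zero. It holds for every $\eta$ of order one when $S$ is a graph, that is, when $B$ is empty. The case $\sigma=0$, $\lambda=\mu$ is \cite[Corollary 13]{deformations}, which therefore remains true.

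Second, if the graph is smooth, the order can be arbitrary.

\begin{thm}\label{thm:flow}
Let $\mu\in\mathscr H$, and suppose that $S\subset\{v=V(z)\}$ for a smooth time-dependent vector field $V$. Then $\mu$ can be deformed in the direction $\eta\in\mathscr E'$ if and only if $\eta$ is closed and, for some finite $m\geq\ord\eta$, we have $\langle\eta,g\rangle\geq0$ for all nonnegative $g\in C^m(P)$ that vanish on $S$.
\end{thm}

This applies to the minimizers of smooth Lagrangians with positive definite fiberwise Hessian (Example \ref{ex:minimizers}). For a smooth curve it leads to a formula for all the derivatives (Corollary \ref{coro:levy}).

Section \ref{sec:impossibility} shows the limits of these criteria. The test with smooth Lagrangians is always sufficient at order zero and can fail at order one. On graphs it is always sufficient at order one and can fail at order two (Example \ref{ex:ordertwo}). Theorem \ref{thm:flow} is false if $V$ is only continuous (Example \ref{ex:cusp}).

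Some of our tools are classical. Weak* sequential closures that are not closed go back to Mazurkiewicz and Banach; see \cite{ostrovskii}. A gap between ``$C^k$ for each $k$'' and $C^\infty$ is also known in extension problems \cite{pawlucki}. Pairs of forward and backward value functions come from weak \textsc{kam} theory \cite{fathi,bernardbuffoni}, and our arguments for their semiconcavity and their smoothness away from focal points follow standard lines \cite{cannarsasinestrari}.

\begin{rmk}
From now on $M=\R^n$. At the end of Section \ref{sec:characterization} we explain how Theorems \ref{thm:main}, \ref{thm:first} and \ref{thm:flow} follow for all manifolds.
\end{rmk}

\section{Variations of closed measures}

\subsection{Setting}

We fix $\mu\in\mathscr H$ and write $A=\pi(S)$. The full gradient of a function is denoted by $D$, and $C$ is a constant that may change from line to line.

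A distribution of order at most $m$ extends by continuity to $C^m(P)$. If it is closed, it annihilates $d\phi$ for every potential $\phi$ of class $C^{m+1}$: approximate $\phi$ by smooth functions $\phi_j$ and subtract $(1-t)\phi_j(x,0)+t\phi_j(x,1)$. Potentials that depend only on $t$ show that the time marginal of a closed measure is a multiple of Lebesgue measure.

\begin{lem}\label{lem:subsolution}
Let $f$ be a Lipschitz potential and $\nu\in\mathscr H$. If $\varphi$ is continuous and $df(z,\cdot)\leq\varphi(z,\cdot)$ for almost every $z$, then $\int\varphi\,d\nu\geq0$. If $f$ is differentiable $\pi_*\nu$-almost everywhere, then $\int df\,d\nu=0$.
\end{lem}

\begin{proof}
Let $\chi(t)\in[0,1]$ be smooth, supported in $(0,1)$, equal to $1$ on $[r,1-r]$, and with $|\chi'|\leq2/r$. The mollifications $f_\eps$ of $f$ satisfy $\int(\chi\,df_\eps+\chi'f_\eps)\,d\nu=0$. On the compact set involved we have $df_\eps\leq\varphi+o(1)$ in the first case, and $df_\eps\to df$ boundedly $\nu$-almost everywhere in the second. Let $\eps\to0$ and then $r\to0$. The function $\chi'f$ is uniformly bounded and is supported in a set of $\nu$-measure $O(r)$, so its integral tends to zero.
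\end{proof}

\begin{defn}
A Lagrangian $L\in C^2(P)$ is \emph{tame} if $L(\cdot,0)$, $L_z$ and $L_{zz}$ are bounded, $L\geq|v|^2-C$, every Lipschitz curve $I\to\R^n$ has nonnegative action, and $\int L\,d\mu=0$.
\end{defn}

The next lemma turns local minimality into global minimality.

\begin{lem}\label{lem:extension}
Let $E\supset S$ be compact, $U$ a bounded open neighborhood of $E$ in $P$, and $2\leq k\leq\infty$. Suppose that $\varphi\in C^k(P)$ satisfies $\int\varphi\,d\nu\geq0=\int\varphi\,d\mu$ for all $\nu\in\mathscr H$ supported in $U$. Then $\varphi$ agrees near $E$ with a tame Lagrangian of class $C^k$.
\end{lem}

\begin{proof}
Changing $\varphi$ outside $U$, we may assume that it has compact support. Take a compact neighborhood $K\subset U$ of $E$ and a smooth $\theta\colon P\to[0,1]$ equal to $0$ near $E$ and to $1$ outside $K$. We claim that $L=\varphi+N\theta(1+|v|^2)$ is tame for large $N$. Only the sign of the action needs proof.

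Given a Lipschitz curve $\gamma$, let
\[
 T=\{t:(\gamma(t),t,\gamma'(t))\in K\},\qquad \delta=\int_{I\setminus T}(1+|\gamma'|^2)\,dt.
\]
We show that $\int_T\varphi(\gamma,t,\gamma')\,dt\geq-C\delta$, with $C$ independent of $\gamma$. Fix a small $\delta_0<1/2$. If $\delta\geq\delta_0$, the inequality holds because $\varphi$ is bounded. Otherwise $|T|\geq1-\delta$, and we delete the times outside $T$ by setting
\[
 \zeta(t)=(\gamma(0),0)+\frac1{|T|}\int_{T\cap[0,t]}(\gamma'(r),1)\,dr\ \in Z .
\]
Since $\gamma'$ is uniformly bounded on $T$, we have $|\zeta(t)-(\gamma(t),t)|\leq C\delta$. Let $\nu$ be the image of Lebesgue measure on $T$ under $t\mapsto(\zeta(t),\gamma'(t))$. It is supported in $U$ if $\delta_0$ is small enough. It is closed, because $\zeta$ runs from time $0$ to time $1$ and
\[
 \int d\phi\,d\nu=|T|\,\big(\phi(\zeta(1))-\phi(\zeta(0))\big).
\]
Thus $\int\varphi\,d\nu\geq0$, and the inequality follows since $\varphi$ is Lipschitz. The action of $\gamma$ for $L$ is then at least $(N-C-\sup|\varphi|)\delta$.
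\end{proof}

For a tame $L$, let $H(z,\xi)=\max_v(\xi\cdot v-L(z,v))$ and
\[
 u^-(x,t)=\inf\int_0^tL(\gamma,r,\gamma')\,dr,\qquad
 u^+(x,t)=-\inf\int_t^1L(\gamma,r,\gamma')\,dr,
\]
where the infima are over Lipschitz curves with $\gamma(t)=x$ and the other endpoint free. Put
\[
 w=u^--u^+,\qquad f=(1-t)u^-+tu^+ .
\]
The following is a variant of familiar facts; compare \cite[Theorem 12]{minimizable}. As $L$ need not be convex in $v$ and we need the times $t=0,1$, we prove it in Appendix \ref{sec:value}.

\begin{prop}\label{prop:value}
Let $L$ be tame.
\begin{enumerate}
\item[(a)] The functions $u^\pm$ are bounded and Lipschitz, and $u^\pm_t+H(z,u^\pm_x)=0$ almost everywhere. The function $f$ is a Lipschitz potential, and $|f_x|\leq Ct(1-t)$.
\item[(b)] We have $w\geq0$, and $df\leq L-w$ for almost every $z$. Moreover, $w=0$ on $A$, and $L$ is $\mu$-minimizable.
\item[(c)] Let $(z,v)\in S$ and $p=(L_v,L-v\cdot L_v)(z,v)$. Then $L(z,v')\geq p\cdot(v',1)$ for all $v'$, and each $u\in\{u^-,u^+,f\}$ satisfies
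\[
 |Du(z')-p|\leq C|z'-z|\quad\text{for almost every }z'\in Z,
\]
with $C$ independent of $(z,v)$. In particular $Df(z)=p$, and $df=L$ on $S$.
\end{enumerate}
\end{prop}

\begin{rmk}\label{rmk:definitions}
The Lagrangians in \cite[Theorem 2]{deformations} are the smooth $\varphi$ with $\int\varphi\,d\mu=0$ that admit a Lipschitz potential $f$, differentiable on $A$, with $df\leq\varphi$ and with equality on $S$. They are $\mu$-minimizable by Lemma \ref{lem:subsolution}. Conversely, by Lemma \ref{lem:extension} and Proposition \ref{prop:value}, a smooth $\mu$-minimizable Lagrangian agrees with one of them on any given compact set. So the two classes define the same test.
\end{rmk}

\subsection{Characterization}\label{sec:characterization}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Suppose that $(\mu_s)$ has derivative $\eta$. The functionals $\eta_j=j(\mu_{1/j}-\mu)$ converge pointwise on the Fr\'echet space $C^\infty(P)$. By the Banach--Steinhaus theorem there are a compact set $K$ and an integer $k\geq2$ with $|\langle\eta_j,\varphi\rangle|\leq C\|\varphi\|_{C^k(K)}$ for all $j$ and $\varphi$. Hence $\ord\eta\leq k$, and by density $\langle\eta_j,\varphi\rangle\to\langle\eta,\varphi\rangle$ for all $\varphi\in C^k(P)$. If $\varphi$ is $\mu$-minimizable, every term of this sequence is nonnegative.

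Conversely, suppose that $\eta$ passes the test in class $C^k$. Let $U$ be a bounded open neighborhood of $E=S\cup\supp\eta$. Take $2n+1<q<\infty$, so that the Sobolev space $\mathcal W=W^{k+1,q}(\R^{2n+1})$ is reflexive and embeds in $C^k$. Its dual contains $\eta$ and the convex cone
\[
 \mathcal C=\{\nu-c\mu:\ \nu\in\mathscr H,\ \supp\nu\subset U,\ c\geq0\}.
\]
If $\eta$ were not in the norm closure of $\mathcal C$, the Hahn--Banach theorem would give $\varphi\in\mathcal W$ that is nonnegative on $\mathcal C$ and has $\langle\eta,\varphi\rangle<0$. Since $\pm\mu\in\mathcal C$, Lemma \ref{lem:extension} would apply to $\varphi$. With Proposition \ref{prop:value}(b), it would give a $\mu$-minimizable $L\in C^k$ such that $\langle\eta,L\rangle=\langle\eta,\varphi\rangle<0$, a contradiction.

So some sequence $\nu_j-c_j\mu\in\mathcal C$ converges to $\eta$ in norm. Choose $s_j$ decreasing strictly to $0$ with $s_jc_j\leq1$, and set
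\[
 \mu_s=(1-sc_j)\mu+s\nu_j\quad\text{for }s_{j+1}<s\leq s_j,
\]
and $\mu_s=\mu$ for the other values of $s$. These measures are in $\mathscr H$ and are supported in $U$. They satisfy \eqref{eq:derivative} for all $\varphi\in\mathcal W$, hence for all $\varphi\in C^{k+1}(P)$.
\end{proof}

If $\mu\neq0$ and $\langle\eta,1\rangle=0$, rescaling the measures $\mu_s$ gives a variation of constant mass with the same derivative.

Now let $M$ be any manifold. The proof of necessity is unchanged, and it also gives necessity in Theorems \ref{thm:first} and \ref{thm:flow}. For sufficiency, embed $M$ properly in some $\R^N$, with a tubular neighborhood $O$ and a smooth retraction $O\to M$. The hypotheses and conditions of the three theorems pass to the images of $\mu$ and $\eta$, by restricting test functions to $M$ and extending $V$. The Euclidean case, with the last assertion of Theorem \ref{thm:main}, gives a variation supported in a fixed compact subset of $TO\times I$. The tangent map of the retraction preserves closedness, so it carries this family to a variation of $\mu$ with derivative $\eta$.

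\section{Explicit criteria}\label{sec:explicit}

By Theorem \ref{thm:main} and Lemma \ref{lem:extension}, to deform $\mu$ in the direction $\eta$ it is enough to show that $\langle\eta,L\rangle\geq0$ for all tame $L$ of some class $C^k$. Formally, $L$ is the sum of $df$ and a nonnegative function vanishing on $S$. The difficulty is that $\eta$ cannot be applied to the two terms separately.

\subsection{Smoothing the potential}

Let $L$ be tame. Extend $f$ to $\R^{n+1}$ so that it is odd about $t=0$ and about $t=1$. Let $\rho$ be a radial mollifier that is positive exactly on the open unit ball. For small $\eps>0$ put
\[
 \phi_\eps=f*\rho_\eps,\qquad g_\eps=L-d\phi_\eps .
\]
Then $\phi_\eps$ is a smooth potential and $|\phi_\eps-f|\leq C\eps$.

\begin{lem}\label{lem:smoothing}
The functions $g_\eps$ have the following properties.
\begin{enumerate}
\item[(i)] $g_\eps\geq-C\eps(1+|v|)$ on $P$.
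\item[(ii)] Within distance $\eps$ of $S$, we have $|g_\eps|+|\partial_vg_\eps|\leq C\eps$ and $|\partial_zg_\eps|\leq C$.
\item[(iii)] $\int|Dg_\eps|\,d\mu\leq C\eps$.
\item[(iv)] Let $(z,v)\in S$, and suppose that $v$ is the only maximizer in the definition of $H(z,L_v(z,v))$. Then $\partial_xg_\eps(z,v)\to0$. The derivative $\partial_tg_\eps(z,v)$ tends to $0$ if $0<t<1$, and to $(L_t-L_x\cdot v)(z,v)$ if $t\in\{0,1\}$.
\end{enumerate}
\end{lem}

\begin{proof}
The reflection preserves $f_t$ and changes the sign of $f_x$. By Proposition \ref{prop:value}(a), the gradients of $f$ at a point and at its mirror image thus differ by at most $C$ times their distance to the mirror. So averaging the inequality $df\leq L$ gives (i). For the same reason, the estimate for $Df$ in Proposition \ref{prop:value}(c) persists for the extension. For $(z,v)\in S$ and $|z'-z|\leq\eps$ it gives $|D\phi_\eps(z')-p|\leq C\eps$ and $|D^2\phi_\eps(z')|\leq C$, which imply (ii).

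Let $g=L-df\geq0$. For $\eps<t<1-\eps$ we have, convolving in $z$ only,
\begin{equation}\label{eq:convolution}
 g_\eps=g*\rho_\eps+O(\eps^2),\qquad \partial_zg_\eps=g*D\rho_\eps+O(\eps),
\end{equation}
because $L_{zz}$ is bounded and $\rho$ is even. Now $\int g_\eps\,d\mu=0$, and by (ii) the remaining times contribute $O(\eps^2)$ to this integral. Hence
\[
 \int_{\{\eps<t<1-\eps\}}g*\rho_\eps\,d\mu\leq C\eps^2 .
\]
Apply this with $2\eps$ in place of $\eps$, and use $g\geq0$ and $|D\rho_\eps|\leq C\eps^{-1}\rho_{2\eps}$. We find that the integral of $|\partial_zg_\eps|$ over $\{2\eps<t<1-2\eps\}$ is $O(\eps)$. Together with (ii), this proves (iii).

For (iv), we first show that, for $z'$ outside a null set,
\begin{equation}\label{eq:littleo}
 g(z',v)=o(|z'-z|)\quad\text{as }z'\to z .
\end{equation}
We have $g=(1-t)(L-du^-)+t(L-du^+)+w$, and $w(z')=O(|z'-z|^2)$ by Proposition \ref{prop:value}(b) and (c). Let $\xi_0=L_v(z,v)$ and $\xi=u^\pm_x(z')$, so that $|\xi-\xi_0|\leq C|z'-z|$. Let $v'$ be a maximizer for $H(z',\xi)$. By coercivity and the uniqueness assumption, $v'\to v$ as $z'\to z$. The Hamilton--Jacobi equation gives
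\[
 0\leq(L-du^\pm)(z',v)=L(z',v)-L(z',v')-\xi\cdot(v-v').
\]
The same expression with $(z,\xi_0)$ in place of $(z',\xi)$ is nonpositive. Subtracting it, we get the upper bound
\[
 |z'-z|\sup_{[z,z']}|L_z(\cdot,v)-L_z(\cdot,v')|+|\xi-\xi_0|\,|v-v'|=o(|z'-z|).
\]
This proves \eqref{eq:littleo}. If $0<t<1$, then (iv) follows from \eqref{eq:convolution}.

Suppose that $z=(x,0)$; the case $t=1$ is symmetric. Integrate $df(\cdot,v)=L(\cdot,v)-g(\cdot,v)$ from time $0$ along lines of velocity $v$. By \eqref{eq:littleo}, Fubini's theorem and the continuity of $f$,
\[
 f(x+h,\tau)=\tau L+\tau L_x\cdot h+\tfrac12\tau|\tau|\,(L_t-L_x\cdot v)+o(|h|^2+\tau^2),
\]
with $L$ and its derivatives evaluated at $(z,v)$. This holds for $\tau\geq0$, and then for $\tau<0$ by oddness. It follows that $(\phi_\eps)_{xt}(z)\to L_x$. Oddness also gives $(\phi_\eps)_{xx}(z)=0$ and $(\phi_\eps)_{tt}(z)=0$. The stated limits follow.
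\end{proof}

\subsection{Distributions of order one}

\begin{proof}[Proof of Theorem \ref{thm:first}]
The conditions are necessary, because $\pm d\phi$ and the nonnegative functions vanishing near $S$ are $\mu$-minimizable. Assume that they hold. By approximation, $\eta$ is nonnegative on all nonnegative $C^1$ functions vanishing near $S$.

Let $L_0$ be tame. Choose a smooth $\psi\geq0$ whose zero set is exactly $S$ and which equals $1$ outside a compact set. For $\delta>0$ the Lagrangian $L=L_0+\delta\psi$ is tame, and it suffices to prove that $\langle\eta,L\rangle\geq0$. At a point $(z,v)\in S$, the covector $p$ of Proposition \ref{prop:value}(c) is the same for $L$ and $L_0$. Therefore
\[
 L(z,v')-p\cdot(v',1)\geq\delta\psi(z,v'),
\]
and both sides vanish at $v'=v$. So Lemma \ref{lem:smoothing}(iv) applies to $L$ at every point of $S\setminus B$.

To cancel the limit that appears there at $t=0,1$, we add a boundary layer. Fix $a\in C_c^\infty(\R^n\times\{0,1\})$ and a smooth function $b$ with $b(r)=r^2/2$ near $0$ and $b(r)=0$ for $r\geq1$. Consider the potential
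\[
 \kappa_\eps(x,t)=\eps^2b(t/\eps)\,a(x,0)+\eps^2b((1-t)/\eps)\,a(x,1).
\]
We have $|d\kappa_\eps|\leq C\eps(1+|v|)$. The gradient of $d\kappa_\eps$ is bounded on compact sets uniformly in $\eps$, and it vanishes for $\eps\leq t\leq1-\eps$. At $t=0,1$ its only nonzero component is $\partial_t\,d\kappa_\eps=a$. For $C$ large, Lemma \ref{lem:smoothing}(i) gives
\[
 \hat g_\eps:=g_\eps-d\kappa_\eps+C\eps(1+|v|^2)\geq0 .
\]

Let $\chi_\eps\colon P\to[0,1]$ be smooth, equal to $1$ near $S$, supported within distance $\eps$ of $S$, and with $|D\chi_\eps|\leq C/\eps$. The two conditions on $\eta$ give
\[
 \langle\eta,L\rangle=\langle\eta,\hat g_\eps\rangle+O(\eps)\geq\langle\eta,\chi_\eps\hat g_\eps\rangle+O(\eps).
\]
By Lemma \ref{lem:smoothing}(ii), the functions $\chi_\eps\hat g_\eps$ are $O(\eps)$ and have uniformly bounded gradients. Their supports shrink to $S$. Hence, by \eqref{eq:orderone} and dominated convergence,
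\[
 \langle\eta,\chi_\eps\hat g_\eps\rangle=\int_SX\hat g_\eps\,d\lambda+o(1).
\]
By Lemma \ref{lem:smoothing}(iii), $D\hat g_\eps\to0$ in $\mu$-measure. Since $|X|\lambda|_B$ is a finite measure that is absolutely continuous with respect to $\mu$, the integral over $B$ tends to $0$. On $S\setminus B$ we use (ii), (iv) and dominated convergence. The result is
\[
 \langle\eta,L\rangle\geq-\int_{(S\setminus B)\cap\{t=0,1\}}|L_t-L_x\cdot v-a|\,|X|\,d\lambda .
\]
On $S\setminus B$ the projection $\pi$ is injective, and its inverse is continuous because $S$ is compact. So $L_t-L_x\cdot v$ is a bounded Borel function of $z$ on this set, and we can choose $a$ to make the last integral as small as we wish. Thus $\langle\eta,L\rangle\geq0$.
\end{proof}

\subsection{Measures carried by a smooth flow}

Here we perturb the Lagrangian so that $f$ itself becomes regular near $A$.

\begin{proof}[Proof of Theorem \ref{thm:flow}]
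Necessity follows from Theorem \ref{thm:main}. For sufficiency, let $k=m+3$ and let $L_0\in C^k$ be tame. We may assume that $V$ has compact support. For $\delta>0$ put
\[
 G=\sqrt{1+|v-V(z)|^2}-1,\qquad L=L_0+\delta G .
\]
Then $L$ is tame, and it suffices to prove that $\langle\eta,L\rangle\geq0$. We write $u^\pm$, $f$ and $H$ for the functions associated with $L$, and $u_0^\pm$ for those associated with $L_0$.

\emph{Step 1: a field of extremals.} Let $\gamma_y$ be the integral curve of $V$ with $\gamma_y(0)=y$, and let $y(z)$ be the initial point of the integral curve through $z$. Testing closedness with potentials of the form $\alpha(t)\beta(y(z))$ shows that the image of $\mu$ in the coordinates $(y,t)$ is a product with Lebesgue measure. Thus $\mu=\int\mu_{\gamma_y}\,d\omega(y)$ for some measure $\omega$, and $A$ is the union of the graphs of the $\gamma_y$ with $y\in A_0=\supp\omega$. The action of $\gamma_y$ is nonnegative and continuous in $y$, and its $\omega$-integral is zero. Hence each $\gamma_y$ with $y\in A_0$ minimizes the actions of $L_0$ and $L$ with free endpoints. It therefore solves the Euler--Lagrange equations, with $L_v=0$ at $t=0$.

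For $(z,v)\in S$, Proposition \ref{prop:value}(c) for $L_0$ gives $L(z,v')-p\cdot(v',1)\geq\delta G(z,v')$. So $v$ is the only maximizer for $H(z,L_v(z,v))$, and it is nondegenerate. By coercivity and the implicit function theorem, $H$ is of class $C^k$ near these points. For $y$ near $A_0$, Hamilton's equations with initial value $(y,0)$ thus have a solution $(\Gamma(y,t),\Xi(y,t))$ on all of $I$. It is of class $C^{k-1}$ in $(y,t)$, and $\Gamma(y,\cdot)=\gamma_y$ for $y\in A_0$.

\emph{Step 2: there are no focal points.} Let $y\in A_0$ and $e\in\R^n$. Put $J=\Gamma_y(y,\cdot)e$ and $\Pi=\Xi_y(y,\cdot)e$, and suppose that $J(t_1)=0$ for some $t_1\in(0,1]$. Replace $J$ by zero on $[t_1,1]$. By the linearized equations, the second variation of the action of $L$ at $\gamma_y$ in the direction $J$ is
\[
 \int_0^{t_1}(\Pi\cdot J)'\,dt=0,
\]
since $\Pi(0)=0$. It also equals the second variation for $L_0$, which is nonnegative, plus $\delta\int|J'-V_xJ|^2\,dt$. Hence $J'=V_xJ$. As $J(t_1)=0$, we get $e=J(0)=0$.

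So $(y,t)\mapsto(\Gamma(y,t),t)$ is a local diffeomorphism along the compact set $A_0\times I$, on which it is injective. It therefore maps a neighborhood $O\times I$ of this set diffeomorphically onto a neighborhood $\Omega$ of $A$ in $Z$. Let $\bar u(\Gamma(y,t),t)$ be the action of $\Gamma(y,\cdot)$ on $[0,t]$. By the method of characteristics, $\bar u_x=\Xi$ and $\bar u_t+H(z,\bar u_x)=0$. Thus $\bar u\in C^k(\Omega)$ and $d\bar u\leq L$. Also $\bar u=0$ at $t=0$, and $u^-\leq\bar u$.

\emph{Step 3: $f$ is $C^k$ near $A$.} We have $u^+\leq u_0^+\leq u_0^-\leq u^-$, with equality throughout on $A$. Let $\beta$ be a curve that starts at time $0$, ends at $z'$, and has $L$-action at most $u^-(z')+\eps$. Its $L_0$-action is at least $u_0^-(z')$, so
\[
 \delta\int G(\beta,t,\beta')\,dt\leq u^-(z')-u_0^-(z')+\eps .
\]
The right side is small when $z'$ is near $A$ and $\eps$ is small. Then $\int|\beta'-V(\beta,t)|\,dt$ is small by Jensen's inequality, and Gronwall's lemma shows that the graph of $\beta$ stays in $\Omega$. Its action is consequently at least $\bar u(z')$. This proves that $u^-=\bar u$ near $A$. Reversing time, we find that $u^+$ is also $C^k$ near $A$, and hence so is $f$.

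\emph{Step 4: conclusion.} Let $\chi\colon Z\to[0,1]$ be smooth, equal to $1$ near $A$, and compactly supported in the region where $f$ is $C^k$. Let $\theta\geq0$ be smooth on $Z$, zero on $A$, and equal to $1$ on $\supp(1-\chi)$. The potential $\psi_\eps=\chi f+(1-\chi)\phi_\eps$ is of class $C^k$, and Lemma \ref{lem:smoothing}(i) gives
\[
 d\psi_\eps=\chi\,df+(1-\chi)\,d\phi_\eps+(f-\phi_\eps)\,d\chi\leq L+C\eps\theta(1+|v|^2).
\]
The difference of the two sides is of class $C^{k-1}$ and vanishes on $S$, so $\eta$ is nonnegative on it. Since $\langle\eta,d\psi_\eps\rangle=0$, we get $\langle\eta,L\rangle\geq-C\eps$. Let $\eps\to0$.
\end{proof}

\subsection{Examples}

\begin{example}\label{ex:minimizers}
Let $\varphi$ be smooth with $\varphi_{vv}$ positive definite, and let $\mu$ minimize its action among closed measures of a given positive mass. Then \emph{$\mu$ satisfies the hypothesis of Theorem \ref{thm:flow}}.

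Indeed, after subtracting a constant, $\varphi$ is $\mu$-minimizable. By Lemma \ref{lem:extension} and Proposition \ref{prop:value}(c), the restriction of $\varphi_v$ to $S$ is a Lipschitz function of $z$. So $S$ is a Lipschitz graph, as in Mather's theorem \cite{mather}. By uniqueness for the continuity equation with a Lipschitz field, $A$ is a disjoint union of integral curves defined on $I$. As in Step 1, they minimize the action with free endpoints. By Jacobi's necessary condition they have no focal point of $\{t=0\}$ before time $1$. The extremals that start with $\varphi_v=0$ therefore define, near each point of $A$ with $t<1$, a smooth vector field whose graph contains $S$ there. Reversing time does the same for $t>0$, and a partition of unity produces $V$.
\end{example}

For a smooth curve, positivity can be made explicit in the same way as in Courr\`ege's description of operators with the positive maximum principle \cite{courrege}.

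\begin{coro}\label{coro:levy}
Let $\gamma$ be a smooth curve, and use on $P$ the coordinates $t$ and $y=(x-\gamma(t),v-\gamma'(t))\in\R^{2n}$. The derivatives of variations of $\mu_\gamma$ are exactly the closed distributions of the form
\begin{multline*}
 \langle\eta,\varphi\rangle=c\int_0^1\varphi(t,0)\,dt+\langle b,\varphi_y(\cdot,0)\rangle+\sum_{i,j}\int_I\varphi_{y_iy_j}(t,0)\,da_{ij}(t)\\
 +\int_{\{y\neq0\}}\big[\varphi(t,y)-\varphi(t,0)-\varphi_y(t,0)\cdot y\big]\,d\ell(t,y).
\end{multline*}
Here $c\in\R$, $b$ is an $\R^{2n}$-valued distribution on $I$, $(a_{ij})$ is a positive semidefinite matrix of finite measures, and $\ell$ is a positive measure with bounded support and $\int|y|^2\,d\ell<\infty$.
\end{coro}

\begin{proof}
A closed distribution of this form satisfies the condition of Theorem \ref{thm:flow} for large $m$.

Conversely, let $\eta$ be a derivative, with support in $\{|y|<R\}$. Consider the smooth functions $g$ with $g=0$ and $g_y=0$ on $S=\{y=0\}$. In polar coordinates for $y$, the quotients $g/|y|^2$ extend continuously to $I\times[0,R]\times\mathbb S^{2n-1}$. They form a vector space of functions on this compact set that contains the constants. On this space, $g/|y|^2\mapsto\langle\eta,g\rangle$ is a well-defined positive functional, as one sees by cutting $g$ off inside $\{|y|<R\}$. By the Hahn--Banach and Riesz theorems it is given by a finite positive measure. The part of this measure at radius $0$ yields $(a_{ij})$, and the rest is $|y|^2\ell$.

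Apply this to $g=\varphi-\varphi(t,0)-\varphi_y(t,0)\cdot y$. The two subtracted terms contribute distributions on $I$. Closedness, tested on potentials that depend only on $t$, shows that the first of them is a multiple of $dt$.
\end{proof}

\section{Impossibility examples}\label{sec:impossibility}

In this section $M=\R$.

\subsection{Insufficiency of smooth Lagrangians}\label{sec:counter}

We use curves whose velocity jumps from $0$ to $1$ as they cross an arc of finite smoothness. A Lagrangian can penalize a displacement of the jump to second order only if it is not much smoother than the arc.

\begin{proof}[Proof of Theorem \ref{thm:counter}]
\emph{Step 1: the construction.} For $k\geq2$ let
\[
 x_k=4^{-k},\qquad J_k=[\tfrac34x_k,\tfrac54x_k],\qquad h_k(x)=\tfrac12+|x-x_k|^{2k+1}.
\]
The function $h_k$ is $C^{2k}$, and it is not $C^{2k+1}$ near $x_k$. Put
\[
 \gamma_y(t)=y+(t-h_k(y))_+\quad(y\in J_k),\qquad \mu=\sum_{k\geq2}\int_{J_k}\mu_{\gamma_y}\,dy\in\mathscr H .
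\]
Let $S_k$ be the support of the $k$th summand. It lies over the open strip
\[
 O_k=\{\tfrac12x_k<x-(t-\tfrac12)_+<2x_k\}.
\]
These strips are disjoint, so $S_k$ is the whole part of $S$ over $O_k$.

Let $r_k=t-h_k(x)$. On $S_k$ we have $v\in\{0,1\}$ and $|h_k'|<1/2$, so $dr_k>0$ near $S_k$. Hence $r_k\leq0$ at the points of $S_k$ with $v=0$, and $r_k\geq0$ at those with $v=1$. Equality holds only over the arc $\Sigma_k=\{(y,h_k(y)):y\in J_k\}$. Over a neighborhood of $z_k=(x_k,\frac12)$, the set $S$ is exactly
\[
 \{r_k\leq0,\ v=0\}\cup\{r_k\geq0,\ v=1\}.
\]
With $e_0=(0,1)$ and $e_1=(1,1)$, define
\[
 \langle\eta_k,\varphi\rangle=\varphi_z(z_k,1)\cdot e_0-\varphi_z(z_k,0)\cdot e_1,\qquad \eta=\sum_{k\geq2}2^{-k}\eta_k .
\]

\emph{Step 2: $\eta_k$ vanishes on every $\mu$-minimizable $\varphi\in C^{2k+2}$.} For $i=0,1$, consider the covector fields $p^i(z)=(\varphi_v,\varphi-v\varphi_v)(z,i)$, which are of class $C^{2k+1}$. By Lemma \ref{lem:extension} and Proposition \ref{prop:value}(c), there is a function $f$, differentiable near $z_k$, with $Df=p^0$ where $r_k\leq0$ and $Df=p^1$ where $r_k\geq0$.

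Each component $F$ of $p^0-p^1$ thus vanishes on $\Sigma_k$ near $z_k$. Since $h_k'(x_k)=0$, we have $F_x(z_k)=0$. We also have $F_t(z_k)=0$, for otherwise the implicit function theorem would make $h_k$ of class $C^{2k+1}$ near $x_k$. So $Dp^0(z_k)$ and $Dp^1(z_k)$ are the same matrix $Q$. It is symmetric, being a limit of Hessians of $f$ from the region $r_k<0$. Since $\varphi(z,i)=p^i(z)\cdot e_i$ identically,
\[
 \langle\eta_k,\varphi\rangle=Qe_0\cdot e_1-Qe_1\cdot e_0=0 .
\]
In particular, $\eta$ vanishes on all smooth $\mu$-minimizable Lagrangians. By Theorem \ref{thm:main}, each $\eta_k$ and each partial sum of the series for $\eta$ is the derivative of a variation of $\mu$.

\emph{Step 3: $\eta$ fails the test in every finite class.} Take $\chi\in C_c^\infty(O_k\cap\{0<t<1\})$ equal to $1$ near $\Sigma_k$. Take a smooth $\beta\colon\R\to[0,1]$ equal to $0$ near $0$ and to $1$ near $1$. Put
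\[
 \phi=-\tfrac12\chi r_k^2,\qquad f_k=\mathbf 1_{\{r_k>0\}}\,\phi .
\]
Then $\phi\in C^{2k}$, the function $f_k$ is a $C^1$ potential, and
\[
 \beta(v)\,d\phi-df_k=(\beta(v)-\mathbf 1_{\{r_k>0\}})\,d\phi .
\]
This function vanishes identically near each point of $S$ that does not lie over $\Sigma_k$. Near the points of $S$ over $\Sigma_k$ it equals $(\mathbf 1_{\{r_k>0\}}-\beta)\,r_k\,dr_k\geq0$. So it is zero on $S$ and nonnegative on an open neighborhood of $S$. Everywhere it is at least $-C(1+|v|)$.

Choose a smooth $\theta\geq0$ that vanishes near $S$ and equals $1$ outside that neighborhood. For large $N$, the Lagrangian
\[
 \varphi_k=\beta(v)\,d\phi+N\theta(1+v^2)\in C^{2k-1}(P)
\]
satisfies $\varphi_k\geq df_k$, with equality on $S$. It is therefore $\mu$-minimizable. Near $z_k$ we have $\varphi_k(z,0)=0$ and $\varphi_k(z,1)=-r_k(1-h_k')$, so $\langle\eta_k,\varphi_k\rangle=-1$. For $j\neq k$, the function $\varphi_k$ vanishes near $\supp\eta_j$. Hence
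\[
 \langle\eta,\varphi_k\rangle=-2^{-k}<0\quad\text{for every }k\geq2 .
\]
By Theorem \ref{thm:main}, $\mu$ cannot be deformed in the direction $\eta$.
\end{proof}

\begin{rmk}\label{rmk:counter}
The distribution $\eta_k$ is a derivative of order one that fails the test in class $C^{2k-1}$. So no single class in Theorem \ref{thm:main} serves all the derivatives of order one of this measure.

The distribution $\eta$ is closed and supported in $S$, so the hypothesis on the branching set cannot be dropped from Theorem \ref{thm:first}.

Finally, Step 2 uses $f$ only near $z_k$, the functions $f_k$ have compact support in $\R\times(0,1)$, and $\langle\eta,1\rangle=0$. The example thus works equally well if the total mass is fixed, or if closedness is tested only in the open time interval, as in \cite[Definition 5]{deformations}.
\end{rmk}

\subsection{Measures on a single curve}

\begin{example}\label{ex:ordertwo}
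At order two, smooth Lagrangians are insufficient even for a curve of arbitrarily high finite smoothness. Fix $r\geq2$, put $t_k=\frac12+2^{-k}$, and let
\[
 \gamma(t)=\sum_{k\geq r}\eps_k\theta_k(t)\,|t-t_k|^{2k+1}.
\]
Here the $\theta_k$ are smooth cutoffs with disjoint supports, equal to $1$ near $t_k$, and the $\eps_k>0$ are so small that the series converges in $C^{2r}$. With $q_k=(\gamma(t_k),t_k,\gamma'(t_k))$, let
\[
 \langle\eta,\varphi\rangle=-\sum_{k\geq r}2^{-k}\varphi_{vv}(q_k).
\]
If $\varphi$ is smooth and $\mu_\gamma$-minimizable, then $\gamma$ solves its Euler--Lagrange equation. If $\varphi_{vv}(q_k)$ were nonzero, this equation would make $\gamma$ smooth near $t_k$. Hence $\langle\eta,\varphi\rangle=0$.

On the other hand, let $\chi_k\geq0$ be a cutoff with small support and $\chi_k(t_k)=1$. The function $g_k=\chi_k(t)(v-\gamma'(t))^2$ is nonnegative, is of class $C^{2k-1}$, vanishes on $S$, and has $\langle\eta,g_k\rangle<0$. So $\eta$ is not the derivative of a variation of $\mu_\gamma$. By the Banach--Steinhaus argument of Section \ref{sec:characterization}, it is not even the derivative of a family of positive measures starting at $\mu_\gamma$. Thus smooth test functions are also insufficient in the criterion for positive measures stated in \cite[Theorem 4]{curves}.
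\end{example}

\begin{example}\label{ex:cusp}
Theorem \ref{thm:flow} does not extend to continuous $V$. Let $\tau=t-\frac12$ and $\gamma=\frac34|\tau|^{4/3}$, a $C^1$ curve. The support of $\mu_\gamma$ is parametrized by the velocity, through $x=\frac34v^4$ and $\tau=v^3$. Let $p_1(v)$ and $p_2(v)$ be the restrictions to it of $\varphi_v$ and $\varphi-v\varphi_v$, and define
\[
 \langle\eta,\varphi\rangle=p_2^{(4)}(0)-3p_1^{(3)}(0).
\]
For $\varphi=d\phi$ both terms equal $18\phi_{xt}(0,\frac12)$, so $\eta$ is closed. For a nonnegative $\varphi\in C^5$ vanishing on $S$ we have $p_1=p_2=0$. Thus $\eta$ satisfies both conditions of Theorem \ref{thm:flow}.

Now take $\varphi=\frac14v^4-\tau v+c$. It satisfies $\varphi\geq c-\frac34|\tau|^{4/3}$, with equality on $S$. It is $\mu_\gamma$-minimizable if $c$ is chosen so that the right side has mean zero on $I$. Here $p_1=0$ and $p_2=c-\frac34v^4$, so $\langle\eta,\varphi\rangle=-18$. Hence $\mu_\gamma$ cannot be deformed in the direction $\eta$.
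\end{example}

\appendix

\section{The value functions}\label{sec:value}

\begin{proof}[Proof of Proposition \ref{prop:value}]
Let $u=u^-$ and $\Lambda=\sup|L_z|$. The function $-u^+(x,1-t)$ is the function $u^-$ of the Lagrangian $L(x,1-t,-v)$, so the first three steps have counterparts for $u^+$.

\emph{Step 1: Lipschitz bounds.} Clearly $|u|\leq Ct$. Translating curves shows that $u(\cdot,t)$ is $\Lambda t$-Lipschitz. Resting at $x$ gives $u(x,t+\tau)\leq u(x,t)+C\tau$. Conversely, a curve $\gamma$ ending at $(x,t+\tau)$ has action at least
\[
 u(x,t)+\int_t^{t+\tau}(L-\Lambda|\gamma'|)\,dr\geq u(x,t)-C\tau .
\]
So $u$ is Lipschitz, and the assertions about $f$ in (a) follow.

Let $0<\tau\leq t$, and let $\gamma$ end at $(x,t)$ with action at most $u(x,t)+\tau^2$. With $b=x-\gamma(t-\tau)$ we have
\begin{equation}\label{eq:nearoptimal}
 \int_{t-\tau}^tL(\gamma,r,\gamma')\,dr\leq u(x,t)-u(x-b,t-\tau)+\tau^2 .
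\end{equation}
Since $L\geq(\Lambda+1)|v|-C$, this implies $|b|\leq\int_{t-\tau}^t|\gamma'|\,dr\leq C\tau$.

\emph{Step 2: the equation.} Let $z=(x,t)$ be an interior point where $u$ is differentiable, and let $\xi=u_x(z)$. Comparison along straight segments gives $u_t+H(z,\xi)\leq0$. The left side of \eqref{eq:nearoptimal} is at least $\xi\cdot b-\tau H(z,\xi)-C\tau^2$, while the right side is $\xi\cdot b+\tau u_t+o(\tau)$. This gives the opposite inequality and completes (a).

\emph{Step 3: semiconcavity.} Suppose also that $t+\tau\leq1$, and let $h\in\R^n$. The curve $\gamma-(h-b)$ on $[0,t-\tau]$ ends at $(x-h,t-\tau)$. Define a second curve $\hat\gamma$ as $\gamma+(h-b)$ on $[0,t-\tau]$, continued by
\[
 \hat\gamma(2r-t+\tau)=2\gamma(r)-x+h,\qquad t-\tau\leq r\leq t .
\]
It ends at $(x+h,t+\tau)$, and on its last piece it has the velocities $\gamma'(r)$, each used for twice as long. Compare the sum of the two actions with twice the action of $\gamma$. On $[0,t-\tau]$ the excess is at most $C|h-b|^2$, because $L_{zz}$ is bounded. On the last piece it is at most $C\tau(|h|+\tau)$, because $L_z$ is bounded. Hence
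\[
 u(x+h,t+\tau)+u(x-h,t-\tau)-2u(x,t)\leq C(|h|^2+\tau^2).
\]
As $u^\pm$ are continuous, $u^--C|z|^2$ is concave and $u^++C|z|^2$ is convex on $Z$.

\emph{Step 4: proof of (b).} The number $w(z)$ is the infimum of the actions of the curves through $z$ defined on all of $I$, so $w\geq0$. Almost everywhere,
\[
 df=(1-t)\,du^-+t\,du^+-w\leq L-w .
\]
Lemma \ref{lem:subsolution} gives $\int L\,d\nu\geq\int w\,d\nu\geq0$ for all $\nu\in\mathscr H$. Taking $\nu=\mu$ shows that $w=0$ on $A$.

\emph{Step 5: proof of (c).} Let $z\in A$ have $0<t<1$. The semiconvex function $u^+$ touches the semiconcave function $u^-$ from below at $z$. So they are both differentiable at $z$, with a common gradient $q(z)=(q_x,q_t)$, and
\[
 |u^\pm(z')-u^\pm(z)-q(z)\cdot(z'-z)|\leq C|z'-z|^2\quad\text{for all }z'\in Z .
\]
Let $z'$ be an interior point where $u^\pm$ is differentiable. Combine this estimate with the one-sided Taylor inequality at $z'$ from Step 3, for spatial increments of length $|z'-z|$ in all directions. This gives $|u^\pm_x(z')-q_x|\leq C|z'-z|$. The function $H$ is Lipschitz when $\xi$ stays bounded, so the equation of Step 2, at $z$ and at $z'$, gives the same bound for the time derivative. Therefore
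\[
 |Du^\pm(z')-q(z)|\leq C|z'-z| .
\]
The same holds for $f$, since $w(z')\leq C|z'-z|$. In particular $q=Df$ is Lipschitz on $A\cap\{0<t<1\}$.

By the equation, $L(z,v')\geq q(z)\cdot(v',1)$ for all $v'$. By Lemma \ref{lem:subsolution}, $\int(L-q\cdot(v,1))\,d\mu=0$. So equality holds $\mu$-almost everywhere, and by continuity at every $(z,v)\in S$ with $0<t<1$. At such a point the function $v'\mapsto L(z,v')-q(z)\cdot(v',1)$ attains its minimum value $0$ at $v$, which means that $q(z)=p$.

Finally, $\mu$ gives no mass to the times $0$ and $1$. The points of $S$ at those times are therefore limits of points of $S$ with $0<t<1$, and the inequalities in (c) pass to the limit.
\end{proof}

\begin{thebibliography}{99}

\bibitem{bernardbuffoni}
Patrick Bernard and Boris Buffoni.
\newblock Optimal mass transportation and {M}ather theory.
\newblock {\em J. Eur. Math. Soc.}, 9:85--121, 2007.

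\bibitem{cannarsasinestrari}
Piermarco Cannarsa and Carlo Sinestrari.
\newblock {\em Semiconcave functions, {H}amilton--{J}acobi equations, and optimal control}.
\newblock Birkh\"auser, Boston, 2004.

\bibitem{courrege}
Philippe Courr\`ege.
\newblock Sur la forme int\'egro-diff\'erentielle des op\'erateurs de $C_k^\infty$ dans $C$ satisfaisant au principe du maximum.
\newblock {\em S\'eminaire Brelot--Choquet--Deny. Th\'eorie du potentiel}, 10, 1965/66.

\bibitem{fathi}
Albert Fathi.
\newblock Weak {KAM} theorem in {L}agrangian dynamics.
\newblock Preliminary version number 10, 2008.

\bibitem{mather}
John~N. Mather.
\newblock Action minimizing invariant measures for positive definite {L}agrangian systems.
\newblock {\em Math. Z.}, 207(2):169--207, 1991.

\bibitem{ostrovskii}
M.~I. Ostrovskii.
\newblock Weak* sequential closures in {B}anach space theory and their applications.
\newblock arXiv:math/0203139.

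\bibitem{pawlucki}
Wies{\l}aw Paw{\l}ucki.
\newblock Examples of functions $C^k$-extendable for each $k$ finite, but not $C^\infty$-extendable.
\newblock {\em Banach Center Publ.}, 44, 1998.

\bibitem{minimizable}
Rodolfo R\'ios-Zertuche.
\newblock Characterization of minimizable {L}agrangian action functionals and a dual {M}ather theorem.
\newblock arXiv:1810.03433.

\bibitem{deformations}
Rodolfo R\'ios-Zertuche.
\newblock Deformations of closed measures and variational characterization of measures invariant under the {E}uler--{L}agrange flow.
\newblock arXiv:1810.07838.

\bibitem{curves}
Rodolfo R\'ios-Zertuche.
\newblock Existence of differentiable curves in convex sets and the concept of direction of the flow in mass transportation.
\newblock arXiv:1810.05999.

\bibitem{structure}
Rodolfo R\'ios-Zertuche.
\newblock The variational structure of the space of holonomic measures.
\newblock arXiv:1408.5785.

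\end{thebibliography}
\end{document}
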